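# A Short Proof of the Sample Size Bound for Private Detection of Path Bias Attacks in Tor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Path bias attacks on Tor can be detected by counting circuits through groups of exit relays, with Laplace noise added to protect users. Watson, Mediratta, Elahi and Sarkar bounded the number of independent circuits that this test needs. In this paper, we prove their main theorem by one exponential moment calculation. The tail of the noise takes the place of Markov's inequality, so the proof needs no union bound, no separation of small and large deviations, and no quoted concentration inequality. It also gives a smaller sample size. Like the original proof, it assumes that the exit under test expects at least one circuit. We show that this assumption, which is absent from the printed theorem, cannot be dropped in general.

**Keywords:** differential privacy, sample complexity, Laplace mechanism, randomized Markov inequality

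## 1 Introduction

Tor hides a client's destination by sending its traffic along a random circuit of relays. An adversary who holds both the first relay (the *guard*) and the last (the *exit*) can undo this protection. In a *path bias attack*, a dishonest guard breaks circuits until the client picks a colluding exit [2].

Watson *et al.* [11] detect this attack by grouping exits into bins and counting the circuits between each guard and each bin. The count is released with Laplace noise, and an alarm is raised when it is too high. Their main theorem [11, Theorem 8] gives a sample size at which this private test is reliable.

Their proof has three layers. It first derives a large deviation form of the Chernoff bound [11, Lemma 12]. It then analyzes the noiseless count in two regimes, with a different Chernoff bound in each [11, Theorem 7]. Finally, it divides both the allowed deviation and the failure probability between the count and the noise, and takes a union bound.

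**Our Contributions.** We replace the three layers with one calculation (Section 4). For $\zeta\sim\mathrm{Lap}(1/\epsilon)$ and $0<t\le\epsilon$, the inequality $P[\zeta\ge s]\le e^{-ts}$ holds for every real $s$, including negative $s$. We may therefore take $s$ to be the random gap between the threshold and the true count. This bounds the tail of the *noisy* count by an exponential moment of the *noiseless* count. A single choice of $t$ then finishes the proof.

The argument covers every confidence level and privacy level, and applies to the midpoint threshold that the test uses. It replaces the sum of three terms in the original sample size by a maximum of three terms, each no larger than its counterpart. The same $t$ bounds the false negative rate, for attacks that raise the expected count of the bin by the target amount.

We work under the assumptions of the original proof: circuits are independent, and the exit under test expects at least one circuit. The second assumption is made in the appendix of [11] but not in the theorem statement. Section 4.2 shows that the statement is false without it for some extreme parameters, and that it is unnecessary when the additive tolerance of the bins is small.

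## 2 Background

This section recalls the privacy definition and describes the work closest to our argument.

### 2.1 Differential Privacy

Two datasets of circuits are *neighbours* if one is obtained from the other by adding, removing or replacing a circuit.

**Definition 1** (Differential Privacy [4])**.** *A randomized algorithm $A$ is $\epsilon$-differentially private if $P[A(S)\in O]\le e^{\epsilon}P[A(S')\in O]$ for all neighbours $S,S'$ and all measurable sets $O$.*

The distribution $\mathrm{Lap}(1/\epsilon)$ has density $\frac{\epsilon}{2}e^{-\epsilon|z|}$. It is symmetric, and its upper tail at $s\ge0$ is $\frac12e^{-\epsilon s}$.

### 2.2 Related Work

#### 2.2.1 Tail Bounds with Laplace Noise

We know of no other published proof of the theorem of [11]. Its two regimes could be merged by quoting Bernstein's inequality. That would move the exponential moment calculation into a citation and leave the union bound in place.

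Another standard approach applies Markov's inequality with the moment generating function of the noise, as Gupta *et al.* [5] do for sums of Laplace variables. This costs a factor $(1-t^2/\epsilon^2)^{-1}$, which must be absorbed and which diverges at $t=\epsilon$. Jacobsen *et al.* [7] meet the same divergence when constructing private e-values. The factor does not appear in our proof.

Azize *et al.* [1] already treat Bernoulli data and Laplace noise jointly. Their inequality allows several noise variables and has a sharper exponent than we need. Its proof applies a Chernoff bound inside the convolution with the noise and estimates the resulting pieces. We integrate out the noise first.

#### 2.2.2 Randomized Markov Inequalities

The idea behind our key step is not new. Ramdas and Manole [10, Theorem 1.2] observe that $P[X\ge U/a]\le a\,\mathbb{E}[X]$ when $a>0$, $X\ge0$, and $U$ is independent of $X$ and stochastically at least uniform on $[0,1]$. They use this to randomize Chernoff bounds. Our step is the instance $U=e^{-t\zeta}$, and we include its one-line proof. Huber [6] gave earlier smoothed forms of these inequalities. Kuang *et al.* [8] use the distribution of Gaussian privacy noise to improve on the Markov threshold.

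The moment estimate we use is classical [3, 9], and the privacy argument is that of Dwork *et al.* [4]. Our contribution is to show that these elementary steps suffice for the theorem of [11], with improved constants.

## 3 Threat Model and Detection Scheme

We follow the model of [11]. Fix a guard $g$, a bin $B$ of exits, and an exit $x\in B$. An epoch consists of $n$ independent circuits, and $n_B$ is the number that use both $g$ and an exit in $B$.

Let $E_y$ be the expected number of circuits through $g$ and exit $y$ when there is no attack, and let $E_B=\sum_{y\in B}E_y$. We write $E_x=np$, where $p>0$ is the probability that a circuit uses $g$ and $x$. For parameters $\gamma,\eta\ge0$ and $m\ge1$, the binning guarantees

$$|B|\le m,\qquad E_y\le(1+\gamma)E_z+\eta\quad\text{for all }y,z\in B.\tag{1}$$

The adversary aims to gain $D=\phi E_x+\lambda$ circuits, where $\phi>0$ and $\lambda\ge0$. The aggregator releases $n_B+\zeta$, where $\epsilon>0$ and $\zeta\sim\mathrm{Lap}(1/\epsilon)$ is independent of the circuits. It reports an attack when this value exceeds

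$$\tau=E_B+D/2.$$

For a failure probability $\beta\in(0,1)$, we abbreviate

$$L=\ln(1/\beta),\qquad K=m(1+\gamma+\eta).$$

In this notation, the sample size of [11, Theorem 8] is

$$n\ \ge\ \frac{48K\ln(2/\beta)}{\phi^2p}+\frac{24L}{\phi p}+\frac{4L}{\epsilon\phi p}.\tag{2}$$

The conclusion stated there is that the release is $\epsilon$-differentially private and that, with no attack, $n_B+\zeta\le E_B+D$ with probability at least $1-\beta$. The proof there works with the lower threshold $\tau$, which gives a stronger statement. We do the same.

## 4 Analysis of the Private Test

**Theorem 2.** *In the model of Section 3, suppose that $np\ge1$ and*

$$n\ \ge\ \frac{L}{p}\,\max\left\{\frac{16K}{\phi^2},\ \frac{16}{\phi},\ \frac{4}{\epsilon\phi}\right\}.\tag{3}$$

*If there is no attack, then $P[n_B+\zeta>\tau]\le\beta$. Moreover, the release $n_B+\zeta$ is $\epsilon$-differentially private.*

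*Proof.* Set $t=4L/(\phi E_x)$, so that $tD\ge4L$. By (1) and $E_x\ge1$, we have $E_B\le KE_x$, and so $E_Bt^2\le16KL^2/(\phi^2E_x)$. The three terms of (3) therefore give, in order,

$$E_Bt^2\le L,\qquad t\le\tfrac14,\qquad t\le\epsilon.\tag{4}$$

For every real $s$,

$$P[\zeta\ge s]\le e^{-ts}.\tag{5}$$

Indeed, the left side is $\frac12e^{-\epsilon s}$ if $s\ge0$, and the right side exceeds $1$ if $s<0$.

Let $q_i$ be the probability that circuit $i$ is counted in $n_B$. By independence and $1+v\le e^v$, every real $u$ satisfies

$$\mathbb{E}[e^{un_B}]=\prod_{i=1}^n\bigl(1+q_i(e^u-1)\bigr)\le e^{(e^u-1)\mathbb{E}[n_B]}.\tag{6}$$

Condition on $n_B$ and apply (5) with $s=\tau-n_B$. Then use (6), with $\mathbb{E}[n_B]=E_B$ and $e^t-1\le t+t^2$ for $0\le t\le1$:

$$P[n_B+\zeta>\tau]\ \le\ \mathbb{E}\bigl[e^{t(n_B-\tau)}\bigr]\ \le\ e^{E_Bt^2-tD/2}\ \le\ e^{L-2L}=\beta.$$

For privacy, neighbouring datasets have counts $c,c'$ with $|c-c'|\le1$. The ratio of their output densities at any $z$ is $e^{\epsilon(|z-c'|-|z-c|)}\le e^{\epsilon}$. □

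### 4.1 Error Rates and Sample Sizes

**False positive rate.** Each term of (2) is at least the corresponding term of (3), and $\tau\le E_B+D$. Theorem 2 therefore contains the main theorem of [11].

**Corollary 3** ([11, Theorem 8])**.** *Suppose that $np\ge1$ and (2) holds. Then the release is $\epsilon$-differentially private and, with no attack, $n_B+\zeta\le E_B+\phi E_x+\lambda$ with probability at least $1-\beta$.*

**False negative rate.** In [11], the bound on missed attacks is asserted by symmetry. We give the calculation, since the attack changes the variance of the count as well as its mean. The test sees only the bin, so the relevant quantity is the net gain of the bin.

**Lemma 4.** *Suppose that $np\ge1$ and (3) holds. If an attack leaves the circuits independent and makes $\mathbb{E}[n_B]\ge E_B+D$, then $P[n_B+\zeta\le\tau]\le\beta$.*

*Proof.* Keep the same $t$. Apply (5) to $-\zeta$ with $s=n_B-\tau$. Then use (6), with $e^{-t}-1\le-(t-t^2/2)<0$, followed by (4) and $tD\ge4L$:

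$$\begin{aligned}
P[n_B+\zeta\le\tau]&\le\mathbb{E}\bigl[e^{t(\tau-n_B)}\bigr]\le e^{t\tau-(t-t^2/2)(E_B+D)}\\
&=e^{E_Bt^2/2-tD(1-t)/2}\le e^{L/2-3L/2}=\beta.\qquad\square
\end{aligned}$$

**Protecting several circuits.** Changing $k$ circuits moves the count by at most $k$. Noise $\mathrm{Lap}(k/\epsilon)$ thus protects any $k$ circuits at level $\epsilon$. The error bounds then hold with $\epsilon/k$ in place of $\epsilon$, which affects only the last term of (3).

**Sample sizes in practice.** Take the example from [11], with $\beta=0.05$, $\phi=1$, $p=0.01$, $m=10$, $\gamma=5$, $\eta=0.01$ and $\epsilon=0.1$. Formula (2) evaluates to about $1.08$ million circuits. (The figure $275{,}785$ quoted in [11] does not agree with that formula.) Condition (3) asks for $288{,}070$. Since (3) is a maximum, privacy adds nothing to it whenever $\epsilon\ge\min\{1/4,\ \phi/(4K)\}$, as is the case here.

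### 4.2 Exits with Very Little Traffic

The proof of Theorem 7 in [11, Appendix A.1] assumes that the sample size exceeds $1/p$, and the proof of Theorem 8 inherits this assumption. We used it only to absorb the additive tolerance $\eta$ into the bound $E_B\le KE_x$. When that tolerance is small, it is not needed.

**Observation 5.** *If (2) holds and $m\eta\le24L$, then the conclusions of Theorem 2 and Lemma 4 hold without the assumption $np\ge1$.*

The simulations in [11] have $m\eta\le10^{-3}$, which meets this condition for every $\beta\le0.99$. In general, however, some assumption is required.

**Observation 6.** *There are parameters with $np<1$ that satisfy (1) and (2), but for which $P[n_B+\zeta>E_B+D]>\beta$ with no attack.*

Both observations are proved in Appendix A.1. Neither is used in the proof of Theorem 2.

## 5 Conclusion

The sample size bound for private path bias detection follows from a single exponential moment, under the assumptions of its original proof. Its three terms correspond to three constraints on one parameter $t$. These come from the variance of the bin count, the range of a quadratic bound on $e^t$, and the scale of the noise. The error analysis uses the noise only through (5), so it applies to any independent noise whose two tails obey that inequality.

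## A Appendix

### A.1 Proofs for Section 4.2

**Proof of Observation 5:**

Take $t=4L/(\phi E_x)$ as before. The three terms of (2) give $KE_xt^2\le L/3$, $t\le1/6$ and $t\le\epsilon$. By (1), $E_B\le KE_x+m\eta$. Hence

$$E_Bt^2\le\frac L3+\frac{24L}{36}=L,$$

and (4) holds. The proofs of Theorem 2 and Lemma 4 use $np\ge1$ and (3) only to obtain (4). □

**Proof of Observation 6:**

Let $n>1000$, and set

$$\beta=1/e,\quad\gamma=\eta=\epsilon=\lambda=1,\quad m=n+1,\quad\phi=n,\quad p=1000/n^2.$$

Let $B$ consist of $x$ and $n$ other exits, each used together with $g$ with probability $1/(2n)$. Then $E_x=1000/n<1$, and $E_y=1/2$ for the other exits of $B$. All these values are below $\eta$, so (1) holds. The right side of (2) is

$$\frac{144(1+\ln2)(n+1)+28n}{1000}<n,$$

so (2) holds as well.

The margin $D=1001$ does not depend on $n$, while $n_B$ is binomial with $n$ trials and success probability $1/2+p$. By the central limit theorem, and since $\zeta/\sqrt n\to0$ in probability, $(n_B+\zeta-E_B)/\sqrt n$ converges in distribution to a centred normal variable of variance $1/4$. Thus $P[n_B+\zeta>E_B+D]\to1/2>\beta$, and every sufficiently large $n$ gives the required example. □
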